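# DISTRIBUTION-FREE RECOVERY OF CHANCE-CONSTRAINED SETS WITH I.I.D. COEFFICIENTS FROM A NUMBER OF ROWS INDEPENDENT OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This report determines how many observed rows are needed to recover the set $S(\varepsilon)=\{x \mid \Pr[Ax>1]\le\varepsilon\}$ when the $n$ coefficients of $A$ are independent and identically distributed. Their common distribution is arbitrary and unknown.

The observed coefficients are pooled, and their empirical distribution is used in place of the true one. With a number of rows of order $(1+\log(1/\delta))/(\gamma^2\varepsilon)$, the resulting set lies between $S((1-\gamma)\varepsilon)$ and $S(\varepsilon)$ with confidence $1-\delta$. This number does not depend on $n$. If $A$ consists of $n$ independent, identically distributed blocks of $d$ arbitrarily dependent coefficients, the term $(d-1)\log(e/\varepsilon)$ is added to the numerator.

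For $\varepsilon\le1/2$, $\gamma\le1/100$ and $\delta\le1/8$, these sample sizes are optimal up to an absolute factor for every $n$ and $d$. The proof also gives a Dvoretzky-Kiefer-Wolfowitz inequality which holds for all weighted sums at once.

## CHAPTER I

## INTRODUCTION

A linear program with a random constraint row may be posed, following Charnes, Cooper and Symonds [1], as

$$\text{maximize } cx \quad\text{subject to}\quad \Pr[Ax\le1]\ge\alpha,\quad x\in X. \tag{1.1}$$

The set $X$ carries the deterministic restrictions. The row $A=(A_1,\dots,A_n)$ is divided into $n$ blocks of $d$ coefficients, and $x=(x_1,\dots,x_n)$ is divided in the same way.

It is assumed throughout that **the blocks are independent and have a common distribution $F$ on $R^d$.** Nothing is assumed about $F$. It may be discrete or skewed, it need have no moments, and the coefficients within a block may be dependent. The case $d=1$ is that of independent, identically distributed coefficients. Larger blocks occur in planning over $n$ periods with one disturbance vector per period.

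With $\varepsilon=1-\alpha$, write

$$p(x,t)=\Pr\Big[\sum_{j=1}^nA_jx_j>t\Big],\qquad S(\varepsilon)=\{x\in R^{nd}\mid p(x,1)\le\varepsilon\}. \tag{1.2}$$

The problem is to approximate $S(\varepsilon)$, with confidence $\beta=1-\delta$, from $N$ observed rows.

### Sample-Based Sets

Allen and Braswell [2] enclosed the sample in a spherical tolerance region and required the constraint to hold throughout it. The resulting set lies in $S(\varepsilon)$ once $N$ reaches Wilks' value [3], about $\log(1/\delta)/\varepsilon$, whatever the dimension. Hong, Huang and Lam [4] obtained the same guarantee with a learned shape. Such a set can be much too small. For $n$ independent standard normal coefficients and fixed $\alpha>1/2$, a sphere centered at the mean gives a set smaller than $S(\varepsilon)$ by a factor of order $\sqrt n$, however many rows are observed. Bertsimas, Gupta and Kallus [5] derived other safe sets from hypothesis tests, including sets designed for independent coefficients.

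A second approach imposes the constraint on all or most of the observed rows [6,7]. The theory of Vapnik and Chervonenkis [8], in the form given by Li, Long and Srinivasan [9], shows that the whole set $S(\varepsilon)$ is then recovered, to a relative error $\gamma$ in the risk, from a number of rows of order

$$\frac{nd\log(e/\varepsilon)+\log(1/\delta)}{\gamma^2\varepsilon}. \tag{1.3}$$

Bartl and Mendelson [10] give refinements for restricted families of decisions. Growth with the dimension cannot be avoided by this approach. With fewer than $n$ standard normal rows, some $x\ne0$ is orthogonal to all of them. Its large multiples satisfy every observed constraint and fail with probability near $1/2$.

### Motivation and Objective

Thus one method has a sample size free of the dimension, and the other has negligible conservatism. Both permit arbitrary dependence within a row. The objective here is to obtain the two advantages together under the block assumption, which is satisfied by the gamma coefficients used in the experiments of [2].

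Pool the $m=nN$ observed blocks, and let $\hat F$ be their empirical distribution. Let $\hat p(x,t)$ be defined by (1.2) with $\hat F$ in place of $F$. Put

$$V(\varepsilon)=1+(d-1)\log(e/\varepsilon).$$

It is shown in Chapter III that $\hat p$ recovers $S(\varepsilon)$ from a number of rows of order

$$\frac{V(\varepsilon)+\log(1/\delta)}{\gamma^2\varepsilon}. \tag{1.4}$$

In other words, $n$ blocks require no more rows than one block, apart from an absolute factor. Chapter IV shows that (1.4) is necessary for any method when $\varepsilon\le1/2$, $\gamma\le1/100$ and $\delta\le1/8$. A special case of the upper bound is that, with probability at least $1-\delta$,

$$\sup_{x,t}|\hat p(x,t)-p(x,t)|\le C\sqrt{\frac{d+\log(1/\delta)}{N}}. \tag{1.5}$$

For $n=d=1$ this is the inequality of Dvoretzky, Kiefer and Wolfowitz [11], up to the constant.

The estimate $\hat p$ is the familiar bootstrap with a small resample [12]. For one fixed $(x,t)$, an error of order $N^{-1/2}$ for resampling without replacement follows from Hoeffding's inequality for U-statistics [13]. Guo, Huang, Tang and Zhang [14] have analyzed products of empirical marginals for finitely supported and for monotone problems. The new feature of (1.4) and (1.5) is uniformity over all $nd$ decision variables and all $F$, without even a logarithmic dependence on $n$. Theorem 4.2 shows that this fails for general monotone constraints.

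The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line. The integral of $g$ with respect to $F$ is written $Fg$. The ratio $N=m/n$ need not be an integer.

## CHAPTER II

## THEORY OF SINGLE-BLOCK EFFECTS

A small change in $F$ acts on the violation probability through the conditional probabilities of violation given one block. This chapter describes the shape of these functions and then bounds their sampling error. They are monotone, but monotonicity alone allows a separate error from each of about $\log n$ ranges of quantiles. The main point is that, away from the tails, they are also nearly linear.

Throughout the chapter $F$ has finite support, and all sets and functions are restricted to that support. This restriction is removed in Chapter III.

### Definitions and Standard Properties

Fix a number $r\ge1$ of blocks and a linear inequality in them. Let $Y_j(w)=wx_j-\mu_j$, where $\mu_j$ is a median of $A_jx_j$. When $d=1$, take $\mu_j=\mu x_j$ for one fixed median $\mu$ of $F$. After a shift of $t$, the indicator of violation is

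$$f=1\{W>t\},\qquad W=\sum_{j=1}^rY_j(A_j).$$

Put $p=Ef$ and $W_j=W-Y_j(A_j)$, and define

$$\varphi_j(y)=\Pr[y+W_j>t],\qquad\psi_j(y)=\varphi_j(y)-\varphi_j(0).$$

Both functions are nondecreasing. They are also regarded as functions of $w$, through $y=Y_j(w)$. The *total effect* of the inequality is the function of $w$ given by

$$g=\varphi_1+\dots+\varphi_r.$$

Let $\nu=rF$, let $\|\cdot\|$ be the norm of $L^2(\nu)$, and let $\operatorname{av}$ denote the average over $j=1,\dots,r$. Three known facts will be used.

**Property 1.** For a function $U$ of independent variables $A_1,\dots,A_r$,

$$\sum_j\operatorname{Var}E[U\mid A_j]\le\operatorname{Var}U.$$

This is Bessel's inequality. The number $\varphi_j(0)$ is a median of $\varphi_j$, and a median lies within one standard deviation of the mean. Hence

$$\operatorname{av}\|\psi_j\|^2\le2p,\qquad\operatorname{Var}_Fg\le rp. \tag{2.1}$$

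**Property 2** (Esseen [15]). Let $Q(U,h)=\sup_y\Pr[y\le U\le y+h]$. If $U_1,\dots,U_k$ are independent with median zero, then

$$Q\Big(\sum_l U_l,\,h\Big)\le C\Big(\sum_lE\min(1,U_l^2/h^2)\Big)^{-1/2}.$$

Esseen's statement concerns the symmetrized variables, and this form follows by the weak symmetrization inequality. Adding an independent term cannot increase $Q$. Also, $Q(U,\lambda)\le2(\lambda/h)Q(U,h)$ for $\lambda\ge h$.

**Property 3** (Talagrand's inequality; see [16]). Let $\Delta=\sup_G|(\hat F-F)G|$ over a class with $\operatorname{Var}_FG\le\sigma^2$ and $|G-FG|\le b$. For $L>0$, with probability at least $1-e^{-L}$,

$$\Delta\le C\big(E\Delta+\sigma\sqrt{L/m}+bL/m\big).$$

### Shape of the Effects

#### The Tails

The first lemma is a simple form of the level-one inequality for small sets; compare Talagrand [17].

**Lemma 2.1**

For $k>0$, let $a_j(k)$ be the length of the interval $\{z>0\mid\nu(\psi_j>z)>k\}$. Then

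$$\sqrt k\,\operatorname{av}a_j(k)\le Cp^{3/4}(1+k^{-1/4}).$$

The same holds with $-\psi_j$ in place of $\psi_j$.

**Proof**

If $a_j(k)=0$, put $\xi_j=0$. Otherwise the set $B=\{\psi_j\ge a_j(k)\}$ lies in $\{Y_j>0\}$, and $k/r\le F(B)\le1/2$. In this case put

$$\xi_j=\frac kr\left(\frac{1_B}{F(B)}-\frac{1\{Y_j\le0\}}{F(Y_j\le0)}\right).$$

Then $F\xi_j=0$, $|\xi_j|\le1$ and $F\xi_j^2\le2k/r$. Moreover $F(\varphi_j\xi_j)=F(\psi_j\xi_j)\ge a_j(k)k/r$. Summing over $j$ and applying Hölder's inequality gives

$$k\operatorname{av}a_j(k)\le E\Big[f\sum_j\xi_j(A_j)\Big]\le p^{3/4}(2k+12k^2)^{1/4}.$$

The argument for $-\psi_j$ is symmetric. ∎

#### The Core

For an affine function $\ell$ on $R^d$, put

$$\kappa(\ell)=\int\min(1,\ell^2)\,d\nu.$$

For $K\ge1$, define

$$h_j(K)=\inf\{h>0\mid\kappa(Y_j/h)\le K\},\qquad J_j(K)=\{|Y_j|\le h_j(K)\}.$$

The set $J_j(K)$ will be called the *core* at level $K$. It shrinks as $K$ grows. If $h_j(K)>0$, then $\kappa(Y_j/h_j(K))=K$ by continuity. If $K\ge r$, then $h_j(K)=0$.

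In every case there is a positive multiple $\ell$ of $Y_j$ for which

$$J_j(K)=\{|\ell|\le1\},\qquad\nu(J_j(K)^c)\le\kappa(\ell)\le K. \tag{2.2}$$

When $h_j(K)=0$, it suffices to divide $Y_j$ by a positive number smaller than all its nonzero absolute values.

The next lemma extends to arbitrary summands a principle known for threshold functions of random signs: when no weight dominates, the first-order coefficients are nearly proportional to the weights [18].

**Lemma 2.2**

For every $K\ge1$ there are affine functions $L_j(y)$ and numbers $b_j\ge0$ such that $|\psi_j(y)|\le b_j$ and $|L_j(y)|\le b_j$ for $|y|\le h_j(K)$, and

$$\operatorname{av}b_j\le CK^{-1/2},\qquad\operatorname{av}\|(\psi_j-L_j)1_{J_j(K)}\|\le CK^{-1/14}. \tag{2.3}$$

If $h_j(K)=0$, then $L_j=0$.

**Proof**

Write $h_j=h_j(K)$, and number the blocks so that $h_1\ge\dots\ge h_r$. If $h_j=0$, take $L_j=0$ and $b_j=0$. Such an index contributes nothing to (2.3). It may be supposed that $h_1>0$, so that $K\le r$.

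For $h_j>0$, put $o_j=Q(W_j,h_j)$, and otherwise put $o_j=0$. Then $|\psi_j(y)|\le o_j$ for $|y|\le h_j$. If $l\le j$ and $h_j>0$, then $F\min(1,Y_l^2/h_j^2)\ge K/r$. Property 2 therefore gives

$$Q(W,h_j)\le C\Big(\frac r{jK}\Big)^{1/2},\qquad o_j\le C\Big(\frac r{(j-1)K}\Big)^{1/2}, \tag{2.4}$$

the second bound being for $j\ge2$. Since $o_1\le1$ and $1/r\le1/K$, it follows that $\operatorname{av}o_j\le CK^{-1/2}$.

Let $q=\lceil rK^{-1/7}\rceil$. For $j<q$, take $L_j=0$. By (2.1) and the Cauchy-Schwarz inequality, these indices contribute at most $\sqrt2K^{-1/14}$ to the second average in (2.3). If $h_q=0$, the proof is complete.

Otherwise put $\lambda=K^{2/7}h_q$. Fix a smooth nondecreasing function $\chi$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\tilde f=\chi\Big(\frac{W-t}\lambda\Big),\qquad\tilde\varphi_j(y)=E\chi\Big(\frac{y+W_j-t}\lambda\Big).$$

By (2.4),

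$$E(f-\tilde f)^2\le Q(W,\lambda)\le CK^{2/7}K^{-3/7}=CK^{-1/7}.$$

Property 1 now provides constants $c_j$ with

$$\operatorname{av}\|\varphi_j-\tilde\varphi_j-c_j\|\le CK^{-1/14}. \tag{2.5}$$

Consider $j\ge q$ with $h_j>0$, and put $s_j=\tilde\varphi_j'(0)$. Then

$$0\le s_j\le CQ(W_j,\lambda)/\lambda\le Co_j/h_j.$$

Since $|\tilde\varphi_j''|\le C/\lambda^2$ and $h_j\le h_q$, Taylor's formula gives

$$|\tilde\varphi_j(y)-\tilde\varphi_j(0)-s_jy|\le CK^{-4/7}|y|/h_j\qquad(|y|\le h_j).$$

The norm of this remainder on the core is at most $CK^{-4/7}K^{1/2}=CK^{-1/14}$. Together with (2.5), this proves the second bound in (2.3) for functions $L_j$ with slope $s_j$ and suitable intercepts.

Finally, replace each of these intercepts by the mean of $\psi_j-s_jY_j$ over the core, or by zero if the core is empty. The error does not increase, and the new intercept is at most $Co_j$ in absolute value. Thus $b_j=Co_j$ serves. ∎

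### Sampling Error of the Total Effect

Put $D=r(\hat F-F)$ and $N_r=m/r$. Call a function $\Gamma$ on the line *admissible* if it is affine on $[-1,1]$ and is a step function with at most three pieces on each of the two remaining half-lines. Write $|\Gamma|_\infty=\sup_y|\Gamma(y)|$. The proof of the following lemma is given in the Appendix.

**Lemma 2.3**

Let $K\ge1$, $0<\sigma^2\le K$ and $N_r\ge d$. Let $G$ range over the functions $\Gamma(\ell)$ with $\Gamma$ admissible, $\ell$ affine, $|\Gamma|_\infty\le1$, $\kappa(\ell)\le K$ and $\|G\|\le\sigma$. Then, with $v=d\log(2K/\sigma^2)$,

$$E\sup_G|DG|\le C\big(\sigma\sqrt{v/N_r}+v/N_r\big).$$

**Theorem 2.1**

Let $F$ have finite support, let $0<\rho\le1$, and suppose $m\ge rV(\rho)/\rho$. Then

$$E\sup_{p\le\rho}|(\hat F-F)g|\le C\sqrt{\rho\,rV(\rho)/m}.$$

The supremum is over all linear inequalities in $r$ blocks whose violation probability under $F$ is at most $\rho$.

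**Proof**

Put $s=(V(\rho)/N_r)^{1/2}$. Then $d/N_r\le s^2\le\rho$, and the bound to be proved is $Cs\sqrt\rho$. Since $D$ annihilates constants,

$$(\hat F-F)g=\operatorname{av}D\psi_j.$$

Let $\Lambda_K$ be the supremum in Lemma 2.3 with $\sigma=1$. By scaling, every $G=\Gamma(\ell)$ with $\Gamma$ admissible and $\kappa(\ell)\le K$ satisfies

$$|DG|\le\Lambda_K\big(\|G\|+|\Gamma|_\infty\big). \tag{2.6}$$

The lemma gives $E\Lambda_K\le Cs\log(2K)$.

Apply Lemma 2.2 at the levels $K_i=2^i\rho^{-28}$, $i\ge0$. Suppress the index $j$, and let $J^i$, $L^i$, $b^i$ and $e^i$ denote the core, the affine function, the bound and the approximation error at level $K_i$. The function $(\psi-L^i)1_{J^i}$ vanishes for large $i$. Telescoping therefore gives

$$\psi=\psi1_{(J^0)^c}+L^01_{J^0}+\sum_{i\ge0}\Big[(\psi-L^i)1_{J^i\setminus J^{i+1}}+(L^{i+1}-L^i)1_{J^{i+1}}\Big]. \tag{2.7}$$

The three parts are treated in turn.

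(First part)

Let $\omega(k)$ be the supremum of $|D1_H|$ over sets $H=\{\ell>y\}$ with $y\ge1$, $\kappa(\ell)\le K_0$ and $\nu(H)\le k$. Then

$$E\omega(k)\le Cs\sqrt k\qquad(\rho\le k\le2K_0). \tag{2.8}$$

For $d\ge2$, this follows from Lemma 2.3 with $K=2K_0$ and $\sigma^2=k$, because $v\le CV(\rho)$ and $s^2\le k$. For $d=1$, the sets $H$ form two nested families of half-lines. The largest member of each contains at most $N_rk$ observations in expectation. Symmetrization and the maximal inequality for a simple random walk then give (2.8).

The positive part of $\psi1_{(J^0)^c}$ equals $\int_0^11_{H_z}\,dz$, where $H_z=\{\psi>z\}\setminus J^0$. By (2.2), each $H_z$ is of the kind just considered and has mass at most $K_0$. Group the values of $z$ according to the size of $\nu(H_z)$. The absolute value of $D$ applied to this positive part is then at most

$$\omega(\rho)+\sum_{k=2^l\rho<K_0}\omega(2k)\,a_j(k),$$

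where $l$ runs over nonnegative integers. The negative part is treated in the same way.

Average over $j$ by Lemma 2.1, take the supremum over inequalities, and use (2.8). The expected contribution is at most

$$Cs\Big[\sqrt\rho+\rho^{3/4}\sum_{k=2^l\rho<K_0}(1+k^{-1/4})\Big]\le Cs\big[\sqrt\rho+\rho^{3/4}\log(e/\rho)\big]\le Cs\sqrt\rho.$$

(Second part)

By (2.1) and (2.3),

$$\operatorname{av}\big(\|L^01_{J^0}\|+b^0\big)\le C\sqrt\rho.$$

For $d\ge2$, Lemma 2.3 gives $E\Lambda_{K_0}\le Cs$, and (2.6) applies.

For $d=1$, the core $J^0$ is the same set for every $x_j\ne0$, while $L^0=0$ if $x_j=0$. All the functions $L^01_{J^0}$ thus lie in one fixed space of dimension at most two. Each element $G$ of an orthonormal basis has $E(DG)^2\le1/N_r$. The expected norm of $D$ on this space is therefore at most $\sqrt2s$.

In either case the expected contribution is at most $Cs\sqrt\rho$.

(Third part)

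Let $R=(\psi-L^i)1_{J^i\setminus J^{i+1}}$. As a function of $Y_j$, it is supported on two intervals. On each it is a difference of two monotone functions bounded by $b^i$, so its total variation is at most $Cb^i$.

On each interval, split the level sets of the positive and negative parts of $R$ into maximal runs of consecutive values of $Y_j$. This gives a finite representation $R=\sum_lc_l1_{B_l}$. Each $B_l$ is specified by an interval of values of $Y_j$ outside $J^{i+1}$, and

$$\sum_l|c_l|\le Cb^i,\qquad\sum_l|c_l|\,\nu(B_l)=\int|R|\,d\nu\le K_{i+1}^{1/2}e^i.$$

Apply (2.6) to each indicator and use the Cauchy-Schwarz inequality. This yields

$$|DR|\le C\Lambda_{K_{i+1}}\Big[\big(b^iK_i^{1/2}e^i\big)^{1/2}+b^i\Big].$$

Also by (2.6),

$$\big|D\big((L^{i+1}-L^i)1_{J^{i+1}}\big)\big|\le\Lambda_{K_{i+1}}\big(e^i+e^{i+1}+b^i+b^{i+1}\big).$$

By (2.3), the average over $j$ of these two bounds is at most $C\Lambda_{K_{i+1}}K_i^{-1/28}$, for every inequality. The expected contribution of the third part is thus at most

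$$Cs\,\rho\log(e/\rho)\sum_{i\ge0}(i+1)2^{-i/28}\le Cs\sqrt\rho.\qquad∎$$

## CHAPTER III

## POOLED CONSTRAINT SETS

Theorem 2.1 controls the first-order consequence of replacing $F$ by $\hat F$. In this chapter the replacement is carried out in full, and the distribution-free set is constructed.

### The Pooled Estimate

**Theorem 3.1**

There is an absolute constant $C_0$ with the following property. Let the $n$ blocks be independent with any common distribution $F$ on $R^d$. Let $\hat F$ be formed from $m=nN$ independent observations of $F$. If $0<\varepsilon,\gamma\le1$, $0<\delta<1$ and

$$N\ge C_0\,\frac{V(\varepsilon)+\log(1/\delta)}{\gamma^2\varepsilon}, \tag{3.1}$$

then, with probability at least $1-\delta$,

$$e^{-\gamma}\le\frac{\hat p(x,t)+\varepsilon}{p(x,t)+\varepsilon}\le e^\gamma\qquad\text{for all }x\in R^{nd},\ t\in R. \tag{3.2}$$

**Proof**

Suppose first that $F$ has finite support. Put

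$$z=\frac{V(\varepsilon)+\log(1/\delta)}{N\varepsilon},$$

so that $z\le\gamma^2/C_0\le1$.

(First-order error)

For $1\le r\le n$, let

$$\Delta_r=\sup\frac{|(\hat F-F)g|}{(p+\varepsilon)^{3/4}},$$

where the supremum is over all inequalities in $r$ blocks. Put $\Delta_0=0$. Appending a block with $x_j=0$ changes $g$ by a constant, so $\Delta_r$ is nondecreasing in $r$.

Apply Theorem 2.1 with $\rho=\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending at $\rho=1$. The first of these values which is at least $p$ satisfies $p+\varepsilon\ge\rho/2$. Summing the resulting geometric series gives

$$E\Delta_r\le C\varepsilon^{-1/4}\sqrt{rV(\varepsilon)/m}.$$

By (2.1), the functions $g/(p+\varepsilon)^{3/4}$ have variance at most $r\varepsilon^{-1/2}$. They take values between $0$ and $r\varepsilon^{-3/4}$. Property 3 shows that, with probability at least $1-e^{-L}$,

$$\Delta_r\le C\varepsilon^{1/4}(\sqrt y+y),\qquad y=\frac{r(V(\varepsilon)+L)}{m\varepsilon}.$$

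Use this for $r=\lfloor n2^{-i}\rfloor$ and $L=\log(1/\delta)+i+1$, where $0\le i\le\log_2n$. Then $y\le(i+2)2^{-i}z$, and the failure probabilities sum to less than $\delta$. By monotonicity in $r$, with probability at least $1-\delta$,

$$\Delta_r\le C\varepsilon^{1/4}\sqrt z\,(r/n)^{1/4}\qquad(0\le r\le n). \tag{3.3}$$

(Interpolation)

Fix a sample for which (3.3) holds, and fix $(x,t)$. For $0\le u\le1$, let $p_u$ and $g_u$ be the violation probability and the total effect when the blocks have distribution $uF+(1-u)\hat F$. The function $p_u$ is a polynomial in $u$, with

$$\frac{dp_u}{du}=(F-\hat F)g_u.$$

Such blocks can be generated as follows. Place each index in a set $I$ independently with probability $u$. Draw the blocks in $I$ from $F$ and the others from $\hat F$.

Given $I$ and the blocks outside it, there remains an inequality in $|I|$ blocks with distribution $F$. Let $p^I$ and $g^I$ be its violation probability and total effect. Then $Ep^I=p_u$. Also $Eg^I=ug_u$, since the effect of block $j$ is included exactly when $j\in I$, an event independent of the other blocks.

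By (3.3) and Hölder's inequality, for $u>0$,

$$\begin{aligned}
\Big|\frac{dp_u}{du}\Big|&\le\frac{C\varepsilon^{1/4}\sqrt z}{u}\,E\Big[(|I|/n)^{1/4}(p^I+\varepsilon)^{3/4}\Big]\\
&\le C\varepsilon^{1/4}\sqrt z\,u^{-3/4}(p_u+\varepsilon)^{3/4}\\
&\le C\sqrt z\,u^{-3/4}(p_u+\varepsilon).
\end{aligned}$$

Divide by $p_u+\varepsilon$ and integrate over $0<u\le1$. The logarithm of the ratio in (3.2) is at most $C\sqrt z$ in absolute value. This is at most $\gamma$ when $C_0$ is large enough.

(Arbitrary distributions)

The event (3.2) is measurable, since the indicator of any open half-space is a pointwise limit of indicators of open half-spaces with rational coefficients.

Let $F_M$ be the empirical distribution of $M$ independent observations of $F$, and let $p_M$ be the corresponding violation probability. Replacing the blocks one at a time gives

$$\sup_{x,t}|p_M-p|\le n\sup_H|F_M(H)-F(H)|,$$

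where $H$ ranges over half-spaces. The right side tends to zero in probability as $M\to\infty$ [8].

Draw $m$ of the $M$ observations with replacement, and apply the result already proved to $F_M$. With probability tending to one, the chosen indices are distinct. Conditionally on this event, the chosen observations are an independent sample from $F$. Hence (3.2) holds for $F$ with probability at least $1-\delta$ when $\gamma$ is replaced by any larger number. Letting that number decrease to $\gamma$ completes the proof. ∎

When $\varepsilon=1$, one has $V(1)=d$, and (3.2) implies $|\hat p-p|\le2\gamma$. This proves (1.5), which is trivial when its right side exceeds one.

### Constructing the Distribution-free Set

The construction has two steps.

1. Pool all observed blocks and form $\hat F$.
2. Take $\hat S=\{x\mid\hat p(x,1)\le(1-\gamma/2)\varepsilon\}$.

**Theorem 3.2**

Under the assumptions of Theorem 3.1, with $16C_0$ in place of $C_0$ in (3.1),

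$$S((1-\gamma)\varepsilon)\subset\hat S\subset S(\varepsilon) \tag{3.4}$$

with probability at least $1-\delta$.

**Proof**

Apply Theorem 3.1 with $\gamma/4$. If $x\in\hat S$, then

$$p+\varepsilon\le2\varepsilon(1-\gamma/4)e^{\gamma/4}\le2\varepsilon.$$

If $x\in S((1-\gamma)\varepsilon)$, then, because $1-\gamma/2\le(1-\gamma/4)^2$,

$$\hat p+\varepsilon\le2\varepsilon(1-\gamma/2)e^{\gamma/4}\le2\varepsilon(1-\gamma/4).\qquad∎$$

On the event (3.4), every point of $\hat S\cap X$ is feasible for (1.1). The optimal value over $\hat S\cap X$ is at least the true optimal value at risk $(1-\gamma)\varepsilon$. This holds for all objectives and all sets $X$, including those chosen after the sample is seen.

**Example 3.1**

Let the coefficients be independent gamma variates with common unknown parameters, and let $\alpha=.90$ and $\beta=.95$, as in [2]. Take $\gamma=.1$. One fixed number of rows then suffices for every $n$. With confidence $.95$, the pooled set contains every decision of reliability at least $.91$ and no decision of reliability below $.90$. The same number suffices if the gamma distribution is replaced by any other.

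**Example 3.2**

Consider a known linear system, such as a group of inventories, driven for $n$ periods by independent, identically distributed disturbances in $R^d$. Let the controls be affine in the past disturbances. Any linear restriction on the states and controls then has the form $\sum A_jx_j\le t$, where $(x,t)$ depends on the policy.

The single event (3.2) covers all these individual chance-constraints, for all periods and all policies. The number of observed histories required does not grow with the horizon.

### Computing with the Pooled Set

Artificial rows may be generated by drawing $n$ blocks with replacement from the pool. Apply Theorem 3.1 to one block of dimension $nd$ with distribution $\hat F^n$. It shows that violation frequencies among the artificial rows reproduce $\hat p$, in the sense of (3.2), once their number has the order (1.3). Thus the growth with $n$ falls on the simulation and requires no further observed rows.

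In particular, take $\gamma=1/3$ in both applications of the theorem. With confidence $1-2\delta$, a decision which satisfies every artificial row has $p+\varepsilon\le e^{2/3}\varepsilon<2\varepsilon$. These rows therefore define an ordinary linear program whose feasible set lies in $S(\varepsilon)$. The left inclusion of (3.4) is not asserted for this polyhedron.

## CHAPTER IV

## LIMITS ON SAMPLE SIZE AND ON THE FORM OF THE CONSTRAINT

### Necessary Sample Size

**Theorem 4.1**

Let $n,d\ge1$, $0<\varepsilon\le1/2$, $0<\gamma\le1/100$ and $0<\delta\le1/8$. Suppose that some rule uses $m=nN$ observed blocks to produce a set $\hat S$ which satisfies (3.4) with probability at least $1-\delta$, for every $F$. Then

$$N\ge c\,\frac{V(\varepsilon)+\log(1/\delta)}{\gamma^2\varepsilon}.$$

**Proof**

Put $\lambda=50\gamma\le1/2$. The testing inequalities used below may be found in [19].

(Confidence term)

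Let the first coefficient of a block equal $0$ with probability $e^{-\theta}$ and $1$ otherwise, and let the remaining coefficients vanish. Give the first coefficient weight $2$ in every block. The violation probability is $1-e^{-n\theta}$.

Put $H=-\log(1-(1-\gamma)\varepsilon)$. Then

$$.99\,\varepsilon\le H\le2\varepsilon,\qquad(1+\lambda/4)H>H+2\gamma\varepsilon\ge-\log(1-\varepsilon). \tag{4.1}$$

Membership of this decision in $\hat S$ therefore distinguishes $\theta=H/n$ from $\theta=(1+\lambda)H/n$, with both error probabilities at most $\delta$.

The Kullback-Leibler divergence for one observation is at most $\lambda^2H/n$, as is seen by regarding the coefficient as a function of a Poisson variable. The Bretagnolle-Huber inequality gives $N\lambda^2H\ge\log(1/(4\delta))$. Hence

$$N\gamma^2\varepsilon\ge c\,(1+\log(1/\delta)). \tag{4.2}$$

This settles the case $d=1$.

(Dimension term)

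Let $d\ge2$ and $u=\lfloor d/2\rfloor$. Suppose that there are $T\ge3$ distributions $F_U$ and decisions $x^U$ with the following properties.

- The risk of $x^U$ is $(1-\gamma)\varepsilon$ under $F_U$, and exceeds $\varepsilon$ under every other $F_{U'}$.
- All pairwise divergences are at most $C\gamma^2\varepsilon/n$.

A set satisfying (3.4) then identifies $U$. Fano's inequality gives

$$N\gamma^2\varepsilon\ge c\log T. \tag{4.3}$$

For a first family, let $U$ select one coordinate from each of $u$ disjoint pairs. There are at least $e^{u/8}$ selections of which any two differ in at least $u/4$ pairs. Put $\theta=H/(nu)$. Under $F_U$, let the coordinates be independent zero-one variables. The probability of zero is $e^{-\theta}$ on $U$ and $e^{-(1+\lambda)\theta}$ elsewhere.

Let $x^U$ have weight $2$ on $U$ in every block and weight zero elsewhere. The first property follows from (4.1). The divergences are at most $d\theta\lambda^2\le C\gamma^2\varepsilon/n$. By (4.3) for $d\ge18$, and by (4.2) for smaller $d$,

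$$N\gamma^2\varepsilon\ge cd. \tag{4.4}$$

Together with (4.2), this proves the theorem for $\varepsilon\ge1/64$.

(Logarithmic term)

Let $\varepsilon<1/64$ and $M=\lfloor\varepsilon^{-1/2}\rfloor\ge8$. Place a regular $M$-gon on the unit circle of each of $u$ orthogonal planes, and let $U$ select one vertex of each polygon. A greedy choice gives at least $(M^{3/4}/2)^u\ge M^{5u/12}>2$ selections of which any two differ in at least $u/4$ planes.

Let $F_U$ put mass $(1-\lambda)\theta$ on each selected vertex, mass $\theta$ on each other vertex, and the remainder at the origin. In every block let $x^U$ be the sum of the selected vertices, multiplied by a number slightly greater than one. This number is chosen so that a vertex has value greater than $1$ exactly when it is selected.

Put $z=nu\theta$, and restrict it to $z\le1/(2M)$. Any $n-1$ blocks are then all zero with probability at least $1/2$. A violation requires either a selected vertex or two nonzero blocks. The risk $p$ of $x^U$ under $F_U$, which by rotation does not depend on $U$, therefore satisfies

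$$z/4\le p\le z+(zM)^2/2.$$

At $z=1/(2M)$ the left side is at least $\varepsilon$. By continuity, $z$ can be chosen so that $p=(1-\gamma)\varepsilon$. Then $z\le4\varepsilon$, so that $p\le3z$ and $z\ge.33\,\varepsilon$.

To pass from $F_U$ to $F_{U'}$, mass $\lambda\theta$ is moved to the vertex selected by $U$ in at least $u/4$ planes. Such a move never lowers the left side of the constraint for $x^U$. It creates a violation when all the other blocks are zero. The risk thus rises by at least $\lambda z/8>\gamma\varepsilon$.

The divergences are bounded by the chi-square distances, which are at most $4u\theta\lambda^2\le C\gamma^2\varepsilon/n$. Now (4.3) gives $N\gamma^2\varepsilon\ge cd\log(1/\varepsilon)$. With (4.2), this completes the proof. ∎

The distributions used for (4.4) have independent coordinates. Taking $n=1$ shows that independent coefficients with unrelated distributions require a number of rows at least proportional to the number of coefficients. The assumption of a common distribution cannot simply be dropped.

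### The Role of Linearity

**Theorem 4.2**

Let $F$ be uniform on $(0,1)$. Let $n\to\infty$ with $N\ge1$ and $N/\log n\to0$. Then

$$\sup_{\zeta,t}\Big|\Pr\nolimits_{\hat F}\Big[\sum_{j=1}^n\zeta(A_j)>t\Big]-\Pr\nolimits_F\Big[\sum_{j=1}^n\zeta(A_j)>t\Big]\Big|\to1$$

in probability, where $\zeta$ ranges over bounded nonincreasing functions.

**Proof**

Let $k=\lfloor\log_4n\rfloor$ and $I_i=(4^{-i},4^{1-i}]$ for $1\le i\le k$. Let $\zeta_0$ equal $2^i$ on $I_i$ and $2^{k+1}$ on $(0,4^{-k}]$, so that $F\zeta_0^2=3k+4$.

Form $\zeta$ by doubling $\zeta_0$ on each $I_i$ for which $\hat F(I_i)>F(I_i)$. This function is nonincreasing, and

$$(\hat F-F)\zeta=(\hat F-F)\zeta_0+\sum_{i=1}^k2^i\big(\hat F(I_i)-F(I_i)\big)_+.$$

The first term has mean zero and variance at most $Ck/m$. Each count $m\hat F(I_i)$ has variance at least $3/4$. Comparison of its second and fourth moments shows that the sum has mean at least $ck/\sqrt m$.

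Changing an observation from $w$ to $w'$ changes the sum by at most $(\zeta_0(w)+\zeta_0(w'))/m$. By the Efron-Stein inequality, the variance of the sum is at most $Ck/m$. Hence $(\hat F-F)\zeta\ge ck/\sqrt m$ with probability tending to one.

The two means of $\sum\zeta(A_j)$ then differ by at least $ck\sqrt{n/N}$. Since $\zeta\le2\zeta_0$, both standard deviations are of order at most $\sqrt{nk}$ in probability. As $k/N\to\infty$, Tchebysheff's inequality gives the result, with $t$ midway between the means. ∎

## CHAPTER V

## CONCLUSIONS AND EXTENSIONS

For independent, identically distributed coefficients, a sample size free of the dimension does not have to be paid for with a conservative set. At a fixed relative accuracy in the risk, the whole chance-constrained set can be recovered from a constant multiple of the number of rows needed for one tolerance limit. For independent, identically distributed blocks, only the size of a block enters. Theorems 3.2 and 4.1 determine the required number of rows up to an absolute factor, in the range of parameters stated there.

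Three limitations should be noted. First, the count is of rows, so the number of observed blocks is still proportional to $n$, as Theorem 4.1 shows it must be. Second, the constant $C_0$ has not been evaluated, and the proof does not yield a practical table of sample sizes. Third, the pooled set, like the true set, need not be convex, and no efficient method of optimizing over it is claimed.

Two extensions appear worthwhile. One is to joint chance-constraints, for which the single-block effects are no longer monotone. The other is to weakly dependent blocks, for which the interpolation of Chapter III would need a substitute.

## APPENDIX

## PROOF OF LEMMA 2.3

The usual covering bound for these functions involves the total mass $r$ of $\nu$, and would introduce a factor $\log r$. The first step replaces $r$ by $K$. It combines the random survival argument used to count cuts [20] with the leverage estimate of Cohen et al. [21].

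### A Covering Bound

**Lemma A.1**

Let $\mu$ be any finite measure of finite support on $R^d$, and let $0<\eta^2\le K$. Consider the functions $G=\Gamma(\ell)$ with $\Gamma$ admissible, $\ell$ affine, and

$$|\Gamma|_\infty\le1,\qquad\int\min(1,\ell^2)\,d\mu\le K,\qquad\int G^2\,d\mu\le K.$$

They can be covered by $(CK/\eta^2)^{Cd}$ balls of radius $\eta$ in $L^2(\mu)$.

**Proof**

It suffices to bound the size of a finite family whose members are more than $20\eta$ apart, and then to rescale $\eta$. Fix a representation $\Gamma(\ell)$ for each member. Put $b=d+1$, and write $\ell(w)=\ell^T\bar w$, where $\bar w$ is the column vector $(1,w)$.

Let $\Pi$ be a Poisson process with intensity $(b/K)\mu$. Define

$$\Sigma=\tau I+\sum_{w\in\Pi}\bar w\bar w^T,\qquad s(w)=\bar w^T\Sigma^{-1}\bar w.$$

Here $\tau>0$ is so small that $\tau\ell^T\ell\le1$ for every member.

Fix one member, and let $B=\{|\ell|>1\}$. Since $\mu(B)\le K$, the process misses $B$ with probability at least $e^{-b}$. Conditionally on this event, it is a Poisson process on $B^c$, and $E\,\ell^T\Sigma\ell\le1+b$.

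Adding a point $w$ to $\Pi$ changes $s(w)$ to $s(w)/(1+s(w))$. The Mecke identity for Poisson processes therefore gives, under the same conditioning,

$$\frac bK\,E\int_{B^c}\frac s{1+s}\,d\mu=E\sum_{w\in\Pi}s(w)=E\operatorname{tr}(I-\tau\Sigma^{-1})\le b.$$

Thus $E\int\min(1,s)\,d\mu\le3K$. By Markov's inequality, with unconditional probability at least $e^{-b}/2$,

$$\ell^T\Sigma\ell\le8b,\qquad\int\min(1,s)\,d\mu\le12K. \tag{A.1}$$

Some realization of $\Pi$ therefore satisfies (A.1) for at least a fraction $e^{-b}/2$ of the family. Fix this realization and retain those members.

Let $U=\{s>1\}$ and $P=\int_{U^c}\bar w\bar w^T\,d\mu$. Then $\mu(U)\le12K$ and $\operatorname{tr}(\Sigma^{-1}P)\le12K$. The vectors $P^{1/2}\ell$ lie in an ellipsoid whose semiaxes $a_i$ satisfy $\sum a_i^2\le96bK$. By comparison of volumes and the inequality of arithmetic and geometric means, this ellipsoid is covered by at most

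$$\prod_{i=1}^b\big(2+8a_i^2/\eta^2\big)^{1/2}\le(CK/\eta^2)^{b/2}$$

balls of radius $\eta$. Retain the members in a most populated ball, and let $\ell_0$ belong to one of them. Each retained $\ell$ is within $2\eta$ of $\ell_0$ in $L^2(\mu)$ on $U^c$.

Enlarge $U$ by the set $\{|\ell_0|>1/2\}$. Its mass is now at most $16K$. Outside $U$,

$$|\Gamma(\ell)-\Gamma(\ell_0)|\le4|\ell-\ell_0|.$$

Indeed, the slope of $\Gamma$ on $[-1,1]$ is at most one in absolute value, while $|\ell|>1$ implies $|\ell-\ell_0|>1/2$.

Hence $G1_{U^c}$ is within $8\eta$ of an element of the span of $1_{U^c}$ and $\ell_01_{U^c}$ whose norm is at most $9\sqrt K$. Such elements are covered by $CK/\eta^2$ balls of radius $\eta$.

The subgraphs of the functions $G$ are Boolean combinations of a bounded number of half-spaces, so their Vapnik-Chervonenkis dimension is at most $Cd$. A class bounded by one with this dimension, on a set of mass at most $16K$, is covered by $(CK/\eta^2)^{Cd}$ balls of radius $\eta$ [22, Section 3.6]. Apply this on $U$.

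Two retained members assigned to the same ball in both coverings are at most $20\eta$ apart, and so coincide. Multiplying the counts proves the lemma. ∎

### The Expected Supremum

The remaining argument is the standard one for localized empirical processes [23]. Let $Z_1,\dots,Z_m$ be the observations, let $\hat\nu=r\hat F$, and let $\xi_1,\dots,\xi_m$ be independent random signs. For a class of the kind in Lemma 2.3 which contains zero, define

$$\mathcal R=E\sup_G\Big|\frac1{N_r}\sum_{i=1}^m\xi_iG(Z_i)\Big|,\qquad\hat\sigma^2=\sup_G\int G^2\,d\hat\nu.$$

The symmetrization and contraction inequalities [22] give

$$E\sup_G|DG|\le2\mathcal R,\qquad E\hat\sigma^2\le\sigma^2+8\mathcal R. \tag{A.2}$$

Put

$$\hat\kappa=\sup_{\kappa(\ell)\le K}\int\min(1,\ell^2)\,d\hat\nu,\qquad\hat K=\max(\hat\kappa,\hat\sigma^2).$$

Given the observations, apply Dudley's entropy bound [22], using Lemma A.1 for the measure $\hat\nu$ with $\hat K$ in place of $K$. This yields

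$$\mathcal R\le C\sqrt{d/N_r}\;E\Big[\hat\sigma^2\log\frac{e\hat K}{\hat\sigma^2}\Big]^{1/2}, \tag{A.3}$$

where the bracket is read as zero if $\hat\sigma=0$.

First apply this to the functions $\max(-1,\min(1,\ell))$ with $\kappa(\ell)\le K$. For this class $\sigma^2=K$ and $\hat\sigma^2=\hat\kappa=\hat K$. Since $d\le N_r$, (A.2) and (A.3) give $\mathcal R\le C\sqrt{K+8\mathcal R}$. As $K\ge1$, it follows that $E\hat\kappa\le CK$.

Now take the full class of Lemma 2.3, and put $y=2K/\sigma^2\ge2$. The inequality $\log a\le a-1$ gives

$$\hat\sigma^2\log(e\hat K/\hat\sigma^2)\le\hat\sigma^2\log y+\hat K/y.$$

By (A.2) and the bound on $E\hat\kappa$, the right side has expectation at most $C(\sigma^2+\mathcal R)\log y$. Therefore (A.3) becomes

$$\mathcal R\le C\sqrt{v/N_r}\,\sqrt{\sigma^2+\mathcal R}.$$

Solving this inequality gives $\mathcal R\le C(\sigma\sqrt{v/N_r}+v/N_r)$. Lemma 2.3 follows from (A.2). ∎

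## LIST OF REFERENCES

1. Charnes, A., W. W. Cooper and G. H. Symonds, "Cost Horizons and Certainty Equivalents: An Approach to Stochastic Programming of Heating Oil," Management Science, 4, 235-263 (1958).

2. Allen, F. M., and R. N. Braswell, "Chance-Constrained Linear Programming with Distribution-Free Constraints," Technical Report No. 59, Project THEMIS, University of Florida, December 1971.

3. Wilks, S. S., "Determination of Sample Sizes for Setting Tolerance Limits," Ann. Math. Stat., 12, 91-96 (1941).

4. Hong, L. J., Z. Huang and H. Lam, "Learning-Based Robust Optimization: Procedures and Statistical Guarantees," Management Science, 67, 3447-3467 (2021).

5. Bertsimas, D., V. Gupta and N. Kallus, "Data-Driven Robust Optimization," Mathematical Programming, 167, 235-292 (2018).

6. Campi, M. C., and S. Garatti, "The Exact Feasibility of Randomized Solutions of Uncertain Convex Programs," SIAM J. Optim., 19, 1211-1230 (2008).

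7. Luedtke, J., and S. Ahmed, "A Sample Approximation Approach for Optimization with Probabilistic Constraints," SIAM J. Optim., 19, 674-699 (2008).

8. Vapnik, V. N., and A. Ya. Chervonenkis, "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," Theory Probab. Appl., 16, 264-280 (1971).

9. Li, Y., P. M. Long and A. Srinivasan, "Improved Bounds on the Sample Complexity of Learning," J. Comput. System Sci., 62, 516-527 (2001).

10. Bartl, D., and S. Mendelson, "A Uniform Dvoretzky-Kiefer-Wolfowitz Inequality," arXiv:2312.06442 (2023).

11. Dvoretzky, A., J. Kiefer and J. Wolfowitz, "Asymptotic Minimax Character of the Sample Distribution Function and of the Classical Multinomial Estimator," Ann. Math. Stat., 27, 642-669 (1956).

12. Bickel, P. J., F. Götze and W. R. van Zwet, "Resampling Fewer than n Observations: Gains, Losses, and Remedies for Losses," Statistica Sinica, 7, 1-31 (1997).

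13. Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables," J. Amer. Statist. Assoc., 58, 13-30 (1963).

14. Guo, C., Z. Huang, Z. G. Tang and X. Zhang, "Generalizing Complex Hypotheses on Product Distributions: Auctions, Prophet Inequalities, and Pandora's Problem," Proc. Conference on Learning Theory (2021).

15. Esseen, C. G., "On the Concentration Function of a Sum of Independent Random Variables," Z. Wahrscheinlichkeitstheorie verw. Geb., 9, 290-308 (1968).

16. Bousquet, O., "A Bennett Concentration Inequality and Its Application to Suprema of Empirical Processes," C. R. Math. Acad. Sci. Paris, 334, 495-500 (2002).

17. Talagrand, M., "How Much Are Increasing Sets Positively Correlated?" Combinatorica, 16, 243-258 (1996).

18. O'Donnell, R., and R. A. Servedio, "The Chow Parameters Problem," SIAM J. Comput., 40, 165-199 (2011).

19. Tsybakov, A. B., Introduction to Nonparametric Estimation, Springer, New York, 2009.

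20. Karger, D. R., and C. Stein, "A New Approach to the Minimum Cut Problem," J. ACM, 43, 601-640 (1996).

21. Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, "Uniform Sampling for Matrix Approximation," Proc. Innovations in Theoretical Computer Science, 181-190 (2015).

22. Giné, E., and R. Nickl, Mathematical Foundations of Infinite-Dimensional Statistical Models, Cambridge University Press, 2016.

23. Giné, E., and V. Koltchinskii, "Concentration Inequalities and Asymptotic Results for Ratio Type Empirical Processes," Ann. Probab., 34, 1143-1216 (2006).
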